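\documentclass{amsart}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[margin=1in]{geometry}
\usepackage[colorlinks=true]{hyperref}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{example}[theorem]{Example}

\newcommand{\RR}{\mathbb{R}}
\newcommand{\CC}{\mathbb{C}}
\newcommand{\mat}[1]{\mathbf{#1}}
\newcommand{\bs}[1]{\boldsymbol{#1}}
\newcommand{\tX}{\bs{\mathcal{X}}}
\newcommand{\tY}{\bs{\mathcal{Y}}}
\newcommand{\thX}{\widehat{\tX}}
\newcommand{\thY}{\widehat{\tY}}
\newcommand{\M}{\mat{M}}
\newcommand{\D}{\mat{D}}
\newcommand{\Q}{\mat{Q}}
\newcommand{\R}{\mat{R}}
\newcommand{\Z}{\mat{Z}}
\newcommand{\x}{\bs{x}}
\newcommand{\y}{\bs{y}}
\newcommand{\rr}{\bs{r}}
\newcommand{\CT}{\mathrm{H}}
\newcommand{\mm}{\star_{\M}}
\newcommand{\FNorm}[1]{\|#1\|_F}
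\DeclareMathOperator{\rank}{rank}
\DeclareMathOperator{\diag}{diag}

\title{A Short Proof of the Eckart-Young Characterization for Tubal Tensors}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}

\begin{abstract}
Let $\M$ be an invertible transform whose set of rows is closed under complex conjugation.
Mor proved that truncating the tubal SVD gives a best Frobenius-norm approximation, for all real tensors and all valid multiranks, exactly when the rows of $\M$ are pairwise orthogonal.
We give a short proof that handles real and complex transforms together.
One family of diagonal tensors shows that the norm of a tube depends only on the moduli of its transform coefficients, and changing their phases then forces orthogonality.
The proof works for every fixed size $m\times p\times n$ with $m,p\ge2$.
When $\min(m,p)=1$, we show that the characterization holds for real $\M$ but can fail otherwise.
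\end{abstract}
\maketitle

\section{Introduction}

By the Eckart-Young theorem~\cite{EY,Mirsky}, a real or complex matrix $\mat A$ and its truncated Singular Value Decomposition (SVD) $[\mat A]_q$ satisfy
\begin{equation}\label{eq:EY}
\FNorm{\mat A-[\mat A]_q}\le\FNorm{\mat A-\mat B}\quad\text{whenever }\rank(\mat B)\le q .
\end{equation}
This note concerns the analogue of \eqref{eq:EY} for third-order tensors.

In the tubal framework~\cite{KM,KKA}, a tensor is regarded as a matrix whose entries are vectors, called tubes.
An invertible matrix $\M$ turns tubes into scalars: they are multiplied entrywise after applying $\M$.
The resulting $\mm$-product admits an SVD, the tSVDM.
Its truncations were shown to be optimal first for the discrete Fourier transform~\cite{KM}, and later for all nonzero multiples of unitary matrices~\cite{KHAN}.
Mor~\cite{Mor} completed the picture for real tensors: optimality holds if and only if $\M=\D\Q$, with $\D$ real diagonal and $\Q$ unitary.

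The substantial half of this theorem is necessity.
In~\cite{Mor} it is proved for real $\M$ by a first-order optimality condition.
For complex $\M$, the off-diagonal entries of $(\M\M^\CT)^{-1}$ are eliminated in three separate arguments.
A Wirtinger derivative handles non-conjugate rows.
For conjugate rows, the real and imaginary parts are each handled by a diagonal test tensor tuned to the entry in question, with auxiliary inequalities ensuring that these tensors are well defined.

Hoyos and Kileel~\cite{HK} have since recovered the condition on $\M$ from a theory of SVDs over finite-dimensional $*$-algebras, built on the Wedderburn-Artin decomposition.
Their Theorem~4.2 characterizes optimality of rank truncations by adjoint identities for the inner product, and for tubes they show that these identities hold exactly when $\M\M^\CT$ is diagonal.
We ask:
\begin{flushright}
\emph{Is there one elementary reason why optimality forces orthogonal rows?}
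\end{flushright}
There is.
Truncation chooses between two diagonal tubes by looking only at the moduli of their transform coefficients.
If it always chooses correctly, the norm of a tube cannot depend on their phases.

\subsection{Contributions}
We turn this observation into a proof of Mor's theorem (Theorem~\ref{thm:main}) for each fixed size $m\times p\times n$ with $m,p\geq2$.
The necessity argument consists of one comparison of errors and one matrix identity.
It uses no derivatives and no structure theory, and it treats all pairs of rows in the same way.
It also shows that optimality at a single t-rank $r$, with $1\le r<\min(m,p)$, is enough (Proposition~\ref{prop:trank}).
The degenerate sizes $\min(m,p)=1$ are settled separately in Proposition~\ref{prop:thin}.

The sufficiency proof is that of~\cite{Mor}, following~\cite{KHAN}, and is included for completeness.
Comparing the two rank-one parts of a diagonal tensor is also an idea from~\cite{Mor}, where it is applied to one conjugate pair of slices.
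The simplification comes from applying it to all slices at once, with two arbitrary tubes of nearly equal moduli.
Our second step adapts the classical fact that an inner-product norm which is absolute, in the sense of~\cite{BSW}, has a diagonal Gram matrix.
A similar commutation with diagonal matrices ends the treatment of tubes in~\cite{HK}, and the necessity of the condition for t-rank optimality over all sizes and ranks is already contained there.
We have not examined the proof of the converse half of~\cite[Theorem~4.2]{HK}, and it may share further ideas with ours.

\section{Preliminaries and Notation}

We write $[n]=\{1,\dots,n\}$, and use $\mat A^\CT$ for the conjugate transpose.
The Frobenius norm $\FNorm{\cdot}$ of a vector, matrix or tensor is the Euclidean norm of the list of its entries.

\subsection{Linear Algebra}
For a matrix $\mat A$ with singular values $\sigma_1\ge\sigma_2\ge\cdots$, the truncation $[\mat A]_q$ keeps the first $q$ terms of an SVD, or all of them if there are fewer than $q$.
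It does not depend on the chosen SVD if $\sigma_q>\sigma_{q+1}$, or if $\mat A=\mat 0$.
Apart from elementary linear algebra, the only result used in our proofs is \eqref{eq:EY}.

\subsection{Tensors and the Tubal Tensor Framework}
A tensor $\tX\in\CC^{m\times p\times n}$ has frontal slices $\tX_{:,:,k}$ and tubes $\tX_{h,j,:}$.
We identify tubes with vectors in $\CC^n$.
The tensor $\tX\times_3\mat A$ is obtained by applying the matrix $\mat A$ to every tube.
Once $m$ and $p$ are fixed, $\diag(\x_1,\dots,\x_q)$ denotes the $m\times p\times n$ tensor with the tubes $\x_1,\dots,\x_q$ in its first $q$ diagonal positions and zero tubes elsewhere.

Fix an invertible $\M\in\CC^{n\times n}$, and write $\widehat{\x}=\M\x$ and $\thX=\tX\times_3\M$.
The $\mm$-product multiplies corresponding frontal slices in this transform domain, and the tSVDM of $\tX$ is assembled from SVDs of the slices $\thX_{:,:,k}$~\cite{KKA}.

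\begin{definition}[\cite{KHAN}]
The \textbf{multirank} of $\tX$ is the vector of ranks of the slices $\thX_{:,:,k}$, and its \textbf{t-rank} is the largest of these ranks.
Given nonnegative integers $\rr=(r_1,\dots,r_n)$, the \textbf{truncation} $\tX_{\rr}$ is the tensor whose $k$-th slice in the transform domain is $[\thX_{:,:,k}]_{r_k}$.
The t-rank $r$ truncation is the case $\rr=(r,\dots,r)$.
\end{definition}

As in~\cite{Mor}, we assume throughout that for each $k\in[n]$ there is an index $k'\in[n]$ with
\begin{equation}\label{eq:conj}
\M_{k',:}=\overline{\M_{k,:}} .
\end{equation}
This is the condition for real tubes to be closed under $\mm$~\cite[Lemma~2]{AM}.
Since $\M$ is invertible, $k'$ is unique and $k''=k$.
A real row has $k'=k$.
For $\x\in\CC^n$ we have $\overline{\widehat x_k}=(\M\overline{\x})_{k'}$, and therefore
\begin{equation}\label{eq:real}
\x\in\RR^n\quad\Longleftrightarrow\quad \widehat x_{k'}=\overline{\widehat x_k}\ \text{ for all }k\in[n].
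\end{equation}

\section{Results}

\begin{definition}[{\cite[Definition~3.1]{Mor}}]
A multirank $\rr$ is \textbf{valid} if $r_{k'}=r_k$ for all $k\in[n]$.
\end{definition}

For real $\tX$ and valid $\rr$, the truncation $\tX_{\rr}$ is real by \eqref{eq:real}, provided we take real SVDs of the slices with $k'=k$ and conjugate SVDs of the remaining pairs.
Beyond this, it does not matter how ties between singular values are broken.
Sufficiency holds for every choice, and the proof of necessity uses only tensors whose truncation is unique.

\begin{theorem}[{Mor~\cite[Theorem~3.3]{Mor}}]\label{thm:main}
Let $\M\in\CC^{n\times n}$ be invertible and satisfy \eqref{eq:conj}, and let $m,p\ge2$.
The inequality
\begin{equation}\label{eq:opt}
\FNorm{\tX-\tX_{\rr}}\le\FNorm{\tX-\tY}\quad\text{for all }\tY\in\RR^{m\times p\times n}\text{ with }\rank(\thY_{:,:,k})\le r_k,\ k\in[n],
\end{equation}
holds for every $\tX\in\RR^{m\times p\times n}$ and every valid $\rr$ if and only if
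\begin{equation}\label{eq:DQ}
\M=\D\Q,\qquad \D=\diag(d_1,\dots,d_n),\quad d_k\in\RR\setminus\{0\},\qquad \Q^\CT\Q=\mat I .
\end{equation}
\end{theorem}

We prove sufficiency first, with no restriction on the size.
Consequently, the theorem also holds when \eqref{eq:opt} is required for all sizes $m,p\ge1$ simultaneously.

\begin{lemma}\label{lem:suff}
If $\M$ has the form \eqref{eq:DQ}, then \eqref{eq:opt} holds for all $m,p\ge1$, all $\tX\in\RR^{m\times p\times n}$ and all valid $\rr$.
\end{lemma}

\begin{proof}
Applying the unitary matrix $\Q=\D^{-1}\M$ to every tube preserves the Frobenius norm, so
\[
\FNorm{\tX-\tY}^2=\sum_{k=1}^n d_k^{-2}\,\FNorm{\thX_{:,:,k}-\thY_{:,:,k}}^2 .
\]
By \eqref{eq:EY}, the choice $\tY=\tX_{\rr}$ minimizes every summand subject to the rank constraints.
\end{proof}

We now come to necessity, for which we use only the valid multirank $\rr=(1,\dots,1)$.

\begin{proof}[Proof of necessity in Theorem~\ref{thm:main}]
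\emph{Step 1: the norm does not depend on phases.}
We claim that for $\x,\y\in\RR^n$,
\begin{equation}\label{eq:abs}
|\widehat x_k|=|\widehat y_k|\ \text{ for all }k\in[n]\quad\Longrightarrow\quad\FNorm{\x}=\FNorm{\y}.
\end{equation}
Take $0<t<1$ and
\[
\tX=\diag(\x,\,t\y),\qquad \tY=\diag(\bs 0,\,t\y).
\]
Each slice of $\thX$ is either zero or diagonal with $|\widehat x_k|>|t\widehat y_k|$, so $\tX_{\rr}=\diag(\x,\bs0)$.
Each slice of $\thY$ has rank at most one, so \eqref{eq:opt} gives $t\FNorm{\y}\le\FNorm{\x}$.
Letting $t\to1$ and then exchanging $\x$ and $\y$ proves \eqref{eq:abs}.

\smallskip
\emph{Step 2: change the phase of one row.}
Fix $j\in[n]$.
Put $z_j=-1$ if $j'=j$, and $(z_j,z_{j'})=(i,-i)$ otherwise.
Put $z_k=1$ for all other $k$, and define
\begin{equation}\label{eq:R}
\Z=\diag(z_1,\dots,z_n),\qquad \R=\M^{-1}\Z\M .
\end{equation}
For $\x\in\RR^n$, the tube $\y=\R\x$ has coefficients $\widehat y_k=z_k\widehat x_k$.
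Since $z_{k'}=\overline{z_k}$, it is real by \eqref{eq:real}.
Since $|z_k|=1$, it has the same norm as $\x$ by \eqref{eq:abs}.
Hence $\R$ is a real orthogonal matrix, and $\Z\M=\M\R$ gives
\[
\Z\,(\M\M^\CT)\,\Z^\CT=\M\R\R^\CT\M^\CT=\M\M^\CT .
\]
The $(j,h)$ entry of this identity reads $(z_j\overline{z_h}-1)(\M\M^\CT)_{j,h}=0$.
For $h\ne j$ we have $z_h\ne z_j$, so $(\M\M^\CT)_{j,h}=0$.
As $j$ was arbitrary, the rows of $\M$ are pairwise orthogonal, and \eqref{eq:DQ} holds with $d_k=\FNorm{\M_{k,:}}$ and $\Q=\D^{-1}\M$.
\end{proof}

This completes the proof of Theorem~\ref{thm:main}.
The same argument applies at any one nontrivial t-rank.

\begin{proposition}\label{prop:trank}
Let $\M$ be invertible and satisfy \eqref{eq:conj}, and fix $1\le r<\min(m,p)$.
Then \eqref{eq:opt} holds with $\rr=(r,\dots,r)$ for all $\tX\in\RR^{m\times p\times n}$ if and only if $\M$ has the form \eqref{eq:DQ}.
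\end{proposition}

\begin{proof}
Sufficiency is Lemma~\ref{lem:suff}.
For necessity, run Step~1 with $\tX=\diag(\x,\dots,\x,t\y)$, where $\x$ appears $r$ times, and obtain $\tY$ by replacing the first $\x$ with $\bs0$.
Truncation removes exactly $t\y$, and $\tY$ has t-rank at most $r$, so again $t\FNorm{\y}\le\FNorm{\x}$.
The rest of the proof is unchanged.
\end{proof}

When $\min(m,p)=1$ there is no room for a second diagonal tube, and the answer is slightly different.

\begin{proposition}\label{prop:thin}
Let $\M$ be invertible and satisfy \eqref{eq:conj}, and let $\min(m,p)=1$.
Then \eqref{eq:opt} holds for all $\tX\in\RR^{m\times p\times n}$ and all valid $\rr$ if and only if $(\M\M^\CT)_{j,h}=0$ whenever $h\notin\{j,j'\}$.
For real $\M$, this condition is equivalent to \eqref{eq:DQ}.
\end{proposition}

\begin{proof}
See Section~\ref{sec:additional}.
\end{proof}

\section{Practical Implications}

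For $m,p\ge2$, the proof produces an explicit counterexample for every transform that satisfies \eqref{eq:conj} but not \eqref{eq:DQ}.
Choose a row $j$ that is not orthogonal to all the others.
The matrix $\R$ in \eqref{eq:R} is real, and by the last part of Step~2 it is not orthogonal.
Since $|\det\R|=1$, its largest singular value $\sigma$ exceeds $1$.
Let $\x\in\RR^n$ be a unit vector with $\FNorm{\R\x}=\sigma$, and take $1/\sigma<t<1$.
The t-rank one truncation of $\diag(\x,t\R\x)$ then has error $t\sigma>1$, whereas $\diag(\bs0,t\R\x)$ has error $1$.

\begin{example}
For $c>1$ and $j=1$, consider
\[
\M=\begin{bmatrix}1&ci\\1&-ci\end{bmatrix},\qquad
(\M\M^\CT)_{1,2}=1-c^2\neq0,\qquad
\R=\begin{bmatrix}0&-c\\1/c&0\end{bmatrix}.
\]
Here $\sigma=c$, so the ratio of the truncation error to the best error is unbounded over this family of transforms.
On the other hand, $1'=2$, so the condition of Proposition~\ref{prop:thin} is vacuous and all valid truncations are optimal when $\min(m,p)=1$.
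Thus, for a fixed size, the assumption $m,p\ge2$ in Theorem~\ref{thm:main} cannot be dropped.
\end{example}

\section{Additional Proofs}\label{sec:additional}

\subsection{Proof of Proposition~\ref{prop:thin}}
This proposition is not needed for Theorem~\ref{thm:main}.
Its necessity part is the first-order argument of~\cite{Mor} for non-conjugate rows, phrased in terms of projections.

\begin{proof}
Given a valid $\rr$, let $S=\{k: r_k\ge1\}$, let $\mat E$ be the diagonal matrix with ones at the indices in $S$ and zeros elsewhere, and put $\mat P=\M^{-1}\mat E\M$.
Then $\mat P^2=\mat P$, and $\mat P$ is real by \eqref{eq:real}.
Every slice has rank at most one, so $\tX_{\rr}=\tX\times_3\mat P$, and the competitors $\tY$ in \eqref{eq:opt} are exactly the tensors with all tubes in $\mat P\RR^n$.

The squared error is a sum over tubes.
Hence \eqref{eq:opt} holds for all $\tX$ if and only if $\mat P\x$ is a nearest point of $\mat P\RR^n$ to $\x$ for every $\x\in\RR^n$, that is, if and only if $\mat P=\mat P^\CT$.
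This is equivalent to $\mat E\,\M\M^\CT=\M\M^\CT\mat E$, which says that $(\M\M^\CT)_{j,h}=0$ for $j\in S$ and $h\notin S$.
The sets $S$ that occur are precisely the unions of sets $\{j,j'\}$, and this gives the stated condition.
If $\M$ is real, then $j'=j$ for all $j$, and the condition says that the rows of $\M$ are pairwise orthogonal.
\end{proof}

\end{document}
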